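# Consistency, Diligence, and the Order of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Kummerfeld and Danks showed that no estimator for a nontrivial framework is both consistent and diligent: a bounded amount of new i.i.d. data cannot give a consistent estimator a fixed chance of recovering from a late change. We ask how much new data is needed when the estimator ignores the order of the last $b$ of its $t$ observations. The case $b=1$ covers all estimators and contains their theorem. The case $b=t$ covers maximum likelihood and Bayesian conditioning in i.i.d. models.

We give a condition on the delay that is necessary in every framework and sufficient in countable ones. We then find the critical delay for nontrivial semialgebraic frameworks on a finite outcome set, with the usual topology. For $b=t$ it is $t^{1-1/(2k)}$, where $k$ is an order of contact between the framework and its chords. In dimension $d$ the exponent must be one of $\frac12,\frac34,\frac56,\dots,1-\frac1{2d+2},1$, and every such exponent occurs in some framework. As in the original definition, recovery means success with probability bounded away from zero. The matching estimators are randomized.

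## 1 Notation

We follow the setting of Kummerfeld and Danks [10]. A framework $F$ is a set of distributions on one outcome space, and $D$ is a metric on $F$. Write $X_P^n$ for $n$ i.i.d. draws from $P$, and $[X,Y]$ for the concatenation of independent sequences. An estimator $M$ sends a finite sequence $X$ to $M[X]\in F$. It may use an independent random seed, and $D(M[\cdot],R)$ is assumed measurable for each $R\in F$.

A *change* is a pair $(P,Q)$ of distinct members of $F$. Fix a set $C$ of changes; unless otherwise specified in an example, the examples use all changes. Call $C$ *nontrivial* if $Q\ll P$ for some $(P,Q)\in C$.

Throughout, $t$ is the total sample size, and $b=b(t)$ and $g=g(t)$ are integers between $1$ and $t$. No regularity in $t$ is assumed. When the last $m$ observations come from $Q$, put

$$B=\max(b,m),\qquad \lambda=m/B,\qquad \mu=m/t,\qquad P_s=(1-s)P+sQ,$$

$$r_t(m)=r_t(m;P,Q,\delta)=\Pr\big(D(M[X_P^{t-m},X_Q^m],Q)<\delta\big).$$

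**Definition:** $M$ is *consistent* if $D(M[X_P^t],P)\to0$ in probability for every $P\in F$.

**Definition:** $M$ is *$g$-diligent* if

$$\forall (P,Q)\in C\ \ \forall\delta>0\ \ \exists\varepsilon>0\ \ \exists c\ \ \exists t_0\ \ \forall t\ge t_0\ \ \exists m\le\min(t,cg(t)):\quad r_t(m)>\varepsilon .$$

That is, an amount of new data of order $g(t)$ gives $M$ a fixed chance of being nearly right. Diligence in the sense of [10] implies $1$-diligence.

**Definition:** $M$ has *resolution $b$* if the law of $M[x_1,\dots,x_t]$ is unchanged by permuting the last $b(t)$ entries. It is *order-blind* if this holds with $b(t)=t$.

Every estimator has resolution $1$. Moreover, shuffling the last $b$ inputs gives any estimator resolution $b$ and preserves consistency. So our results also describe unrestricted estimators when the new observations are scattered at random among the last $b$.

The theorem of [10] excludes bounded delay and gives no rate. Work on change detection obtains logarithmic delays for procedures that use the order of the data and meet a prescribed false-alarm constraint [8, 11, 14]. Our lower bounds use pointwise consistency in place of such a constraint. The closest fixed-sample work concerns sparse mixture detection [2, 5, 9], permutation mixtures [7], and testing between tangent models [6]. We indicate below where these ideas enter.

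## 2 Lemma: Consistency ⇒ Lasting Errors

We first replace a fixed number of new observations by an i.i.d. mixture.¹ For densities $p,q$ of $P,Q$, let $\tau=\int\min(p,q)$.

**Lemma 1.** *Suppose $\tau>0$. Let $\varphi$ be a $[0,1]$-valued function of $t$ observations that is symmetric in the last $b$. For $0\le m\le t$,*

$$E\varphi[X_P^{t-m},X_Q^m]\le4\tau^{-1/2}\big(E\varphi[X_P^{t-B},X_{P_\lambda}^B]\big)^{1/2}.$$

*Proof.* If $m=0$ or $m\ge b$, the two sequences have the same law. So let $0<m<b=B$.

Generate $X_{P_\lambda}^b$ by tossing $b$ coins of bias $\lambda$ and drawing from $Q$ on heads and $P$ on tails. Let $H$ count the heads. Given $H=m$, the sample is a shuffled copy of $[X_P^{b-m},X_Q^m]$. Its density with respect to $P_\lambda^b$ is
$$L(x)=\Pr(H=m\mid x)/\Pr(H=m).$$

Given $x$, the coins are independent with biases $w_i=\lambda q(x_i)/((1-\lambda)p(x_i)+\lambda q(x_i))$. Put $V=\sum_iw_i(1-w_i)$. Fourier inversion gives

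$$\Pr(H=m\mid x)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-V(1-\cos\theta)}d\theta\le\sqrt{\frac{\pi}{8V}},$$

so $\Pr(H=m\mid x)^2\le2/(1+V)$. With $\sigma^2=b\lambda(1-\lambda)$, the standard binomial estimate [3, Lemma 17.5.1] is $\Pr(H=m)^2\ge1/(8\sigma^2)$.

Under $P_\lambda^b$, the variable $V$ is a sum of independent variables in $[0,1]$. Hence $Eu^V\le e^{-(1-u)EV}$ for $0<u<1$. Integrating over $u$ gives $E(1+V)^{-1}\le1/EV$. Also

$$EV=\sigma^2\int\frac{pq}{(1-\lambda)p+\lambda q}\ge\sigma^2\tau .$$

Therefore $EL^2\le16/\tau$. The claim follows from the symmetry of $\varphi$ and Cauchy–Schwarz. ∎

**Definition:** For a change $(P,Q)$, let $f=q/p$, with $f=\infty$ where $p=0<q$. Put $G(0)=0$ and

$$G(u)=E_Q\min(1,uf)\quad(u>0),\qquad \Gamma(P,Q)=\inf_{s>0}\ \liminf_{t\to\infty}\ g\cdot G\big(s\min(1,g/b)\big).$$

**Lemma 2.** *Let $M$ be consistent with resolution $b$. If $\Gamma(P,Q)=0$ and $\delta=D(P,Q)/2$, then for every $c\ge1$,*

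$$\liminf_{t\to\infty}\ \max_{m\le\min(t,cg)}r_t(m)=0 .$$

*Proof.* For $u>0$ we have $G(u)\ge Q(f=\infty)$. Thus $\Gamma=0$ implies $Q\ll P$, and so $\tau>0$. Let $\varphi(x)$ be the probability, over the seed, that $D(M[x],Q)<\delta$. By consistency and the triangle inequality, $\alpha_t=E\varphi[X_P^t]\to0$.

Fix $\eta>0$. For some $s_0>0$ there are infinitely many $t$ with $gG(s_0\min(1,g/b))\le\eta$. Put $s=s_0/c$. At those times, every $m\le\min(t,cg)$ satisfies $mG(s\lambda)\le c\eta$.

Let $A=\{s\lambda f\le1\}$. The measure $(1-\lambda)P+\lambda Q|_A$ lies below $P_\lambda$ and has mass at least $1-\lambda G(s\lambda)$. Its density with respect to $P$ has second moment at most

$$1+\lambda^2E_Q[f1_A]\le1+\lambda G(s\lambda)/s .$$

Take $B$-fold products and apply Cauchy–Schwarz. Since $B\lambda=m$,

$$E\varphi[X_P^{t-B},X_{P_\lambda}^B]\le c\eta+e^{c\eta/(2s)}\alpha_t^{1/2}.$$

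By Lemma 1, the lower limit in the statement is at most $4(c\eta/\tau)^{1/2}$. Let $\eta\to0$. ∎

When $b=g=1$ we have $\Gamma=Q(f=\infty)$, which vanishes exactly when $Q\ll P$. Lemma 2 therefore contains the theorem of [10].²

> ¹ Han and Niles-Weed [7] prove dimension-free $\chi^2$ comparisons of this kind for general permutation mixtures. We include a short proof of the case we need. The truncated second moment in Lemma 2 is standard in mixture detection [9], and $\Gamma$ is a relative of the contiguity criterion in [13].
>
> ² The proof in the erratum treats the changed and unchanged sequence laws as equal in the limit. Their total variation distance in fact does not depend on the amount of old data. Our argument does not use that step.

## 3 Lemma: Consistency + Contact ⇒ Longer Errors

Lemma 2 uses consistency only at $P$. The pooled data can also resemble some other member of $F$, and consistency there can force a much longer delay.

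Let $\nu$ be a finite measure. Identify distributions with their $\nu$-densities, and let $\|\cdot\|$ be the $L^2(\nu)$ norm.

**Definition:** Let $j\in\{1,2,\dots,\infty\}$. A nonempty set $Z\subseteq F\cap L^2(\nu)$ has *contact $j$* if every $P\in Z$ admits a change $(P,Q)\in C$ with $Q\in L^2(\nu)$, and a number $N\ge1$, such that

$$\forall s\in[0,1/N)\ \ \exists R\in Z:\quad\|P_s-R\|\le Ns^j. \tag{1}$$

Here $s^\infty=0$. That is, from every point of $Z$ some chord of $F$ stays close to $Z$ to order $j$. Nonempty relatively open subsets of $Z$ inherit this property.

Define

$$g_j(t)=\min\left\{t^{1-1/(2j)},\ \sqrt{\frac{bt}{t-b}}\right\}.$$

The first entry is $t$ if $j=\infty$, and the second is infinite if $b=t$.

**Lemma 3.** *Let $Z$ have contact $j$ and be locally compact in norm. Suppose that its densities are all at least some $p_0>0$, $\nu$-almost everywhere, and that norm convergence in $Z$ implies $D$-convergence. If $g=O(g_j)$ and $g=o(t)$ along an infinite set $T$ of times, then no consistent estimator with resolution $b$ is $g$-diligent.*

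*Proof.* Suppose $M$ is such an estimator, and let $g\le Kg_j$ on $T$. Consistency and diligence are both pointwise, so we make each locally uniform in turn.³

For each $P\in Z$ choose $Q_P$ as in the definition, and put $\delta_P=D(P,Q_P)/3$. Let $E_N$ consist of those $P\in Z$ for which:

- (1) holds with $Q=Q_P$ and this $N$;
- $\delta_P\ge1/N$, $\tau(P,Q_P)\ge1/N$ and $\|Q_P-P\|\le N$;
- for every $t\ge N$, some $m\le\min(t,Ng)$ has $r_t(m;P,Q_P,\delta_P)>1/N$.

These sets cover $Z$ as $N$ ranges over the positive integers. By Baire's theorem, the closure of some $E_N$ contains a nonempty open $O\subseteq Z$. Fix this $N$.

Let $\eta>0$, to be chosen below in terms of $N,K,j,p_0$ only. Put

$$U_n=\big\{R\in O:\ \Pr(D(M[X_R^t],R)>1/N)\le\eta\text{ for all }t\ge n\big\}.$$

For fixed $t$, the probability here is lower semicontinuous in $R$. This follows from Fatou's lemma, because norm convergence gives convergence both in total variation and in $D$. So each $U_n$ is closed in $O$. By consistency they cover $O$, and hence some $U_n$ contains a nonempty open set $W$. Choose $P\in E_N\cap W$ and write $Q=Q_P$.

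For large $t\in T$, take the $m$ supplied by $E_N$. Then $\mu=m/t\to0$. Take $R\in Z$ with $\|P_\mu-R\|\le N\mu^j$. Since $R\to P$, eventually $R\in W$ and $D(R,P)<\delta_P$. Any output within $\delta_P$ of $Q$ is then more than $1/N$ from $R$. Let $\varphi(x)$ be the probability of such an output on data $x$. For large $t\in T$ we have shown that

$$E\varphi[X_R^t]\le\eta. \tag{2}$$

Since $(t-B)P+BP_\lambda=tP_\mu$,

$$(t-B)\|P-R\|^2+B\|P_\lambda-R\|^2=t\|P_\mu-R\|^2+\frac{m^2(t-B)}{tB}\|Q-P\|^2 .$$

Now use $m\le NKg_j$. The first term on the right is at most $N^2(NK)^{2j}$, or is zero if $j=\infty$. The second is at most $N^4K^2$. Let $A$ be the sum of these bounds.

We have $\chi^2(P'\Vert R)\le\|P'-R\|^2/p_0$ for $P'\in\{P,P_\lambda\}$. So the density of $P^{t-B}\times P_\lambda^B$ with respect to $R^t$ has second moment at most $e^{A/p_0}$. By Lemma 1, Cauchy–Schwarz and (2),

$$1/N<r_t(m)\le4N^{1/2}\big(e^{A/p_0}\eta\big)^{1/4}.$$

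This is false if $\eta$ was chosen small enough. ∎

> ³ The use of Baire category to study pointwise consistent procedures is classical; see Dembo and Peres [4]. Evans [6] showed how tangency of two models leads to separation rates of the form $t^{-1/(2j)}$. Here tangency at a single point is not enough, since a pointwise consistent estimator can treat that point specially. This is why (1) must hold throughout $Z$.

## 4 Lemma: Semialgebraic ⇒ Few Orders of Contact

In this section the outcome set is finite and $\nu$ is counting measure. The sets $F$ and $C\ne\emptyset$ are *semialgebraic*: finite Boolean combinations of sets defined by polynomial inequalities. A *manifold* means a semialgebraic $C^\infty$ submanifold of Euclidean space, possibly of dimension zero.

We use these standard facts [1]:

- Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
- Every semialgebraic set is a finite disjoint union of manifolds.
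- A semialgebraic subset of a manifold with empty relative interior has smaller dimension, and so does its closure.
- A semialgebraic relation with nonempty fibres has a semialgebraic selection.
- A semialgebraic map on a manifold is smooth on a dense open semialgebraic subset.

**Definition:** The *contact order* $k=k(F,C)$ is the supremum of those $j$ for which some manifold $Z\subseteq F$ has contact $j$.

If $(P,Q)\in C$, then $\{P\}$ has contact $1$. Thus $k\ge1$.

**Lemma 4.** *Let $d=\dim F$.*

*(a) We have $k\in\{1,\dots,d+1,\infty\}$, and some manifold in $F$ has contact $k$.*

*(b) If $k<\infty$, then $F$ has a finite partition into manifolds with the following property. If $(P,Q)\in C$ and $S$ is the part containing $P$, then there is $c>0$ such that $\operatorname{dist}(P_s,S)\ge cs^k$ for all small $s>0$.*

Part (a) rests on a real form of the Monge–Cayley–Salmon theorem and its higher-dimensional extension by Landsberg [12]. We prove the form we need.

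*Proof.* (a) Let a manifold $Z\subseteq F$ of dimension $e$ have contact $e+2$. It suffices to show that some open part of it has contact $\infty$. An isolated point cannot have contact $2$, so $e\ge1$.

After shrinking $Z$, we may choose the witnesses $Q_P$ smoothly. Let $x(u)$ be a local parametrization of $Z$, and put
$$v(u)=Q_{x(u)}-x(u),\qquad\Psi(u,s)=x(u)+sv(u).$$
Let $\rho$ be the smooth local nearest-point projection onto $Z$.

By contact, the $s$-derivatives of $\Psi-\rho\circ\Psi$ of order at most $e+1$ vanish at $s=0$, for every $u$. So this difference is $s^{e+2}$ times a smooth function. The Jacobians of $\Psi$ and $\rho\circ\Psi$ therefore differ by $O(s^{e+1})$.

The Jacobian of $\rho\circ\Psi$ has rank at most $e$. Hence every $(e+1)\times(e+1)$ minor of the Jacobian of $\Psi$ is $O(s^{e+1})$. But its columns are $\partial_ix+s\,\partial_iv$ for $i\le e$, together with $v$. Each minor is thus a polynomial in $s$ of degree at most $e$, and must vanish.

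So $\Psi$ has constant rank $e$ near each point $(u,0)$. By the constant rank theorem it maps a neighbourhood of that point onto an $e$-dimensional smooth submanifold $Y$. The map $\Psi(\cdot,0)=x$ is an immersion into $Y$, so its image contains a neighbourhood of $x(u)$ in $Y$. Thus $\Psi(u,s)\in Z$ for all small $s$, which is contact $\infty$.

(b) We partition every semialgebraic subset of $F$ in this way, by induction on dimension. First split the subset into finitely many manifolds. For each such manifold $S$, let

$$S'=\{P\in S:\ \operatorname{dist}(P_s,S)=O(s^{k+1})\text{ as }s\downarrow0,\text{ for some }(P,Q)\in C\}.$$

This set is semialgebraic. Its interior in $S$ is empty, since otherwise that interior would be a manifold with contact $k+1$. Keep $S\setminus\overline{S'}$ as a part. Apply the induction hypothesis to $S\cap\overline{S'}$, which has smaller dimension or is empty.

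It remains to check a kept part. Let $P\in S\setminus\overline{S'}$ and $(P,Q)\in C$. Near $P$, the kept part agrees with $S$ and is the zero set of a smooth submersion $\Phi$. Its distance from $P_s$ is comparable to $\|\Phi(P_s)\|$. This is not $O(s^{k+1})$, so $\Phi(P_s)$ has a nonzero Taylor coefficient of order at most $k$. ∎

## 5 Construction: Longer Delay ⇒ Consistency and Diligence

We now build estimators that match the lower bounds, starting with countable frameworks.

**Lemma 5.** *If $F$ is countable and $\Gamma>0$ on $C$, then some consistent estimator with resolution $b$ is $g$-diligent.*

*Proof.* Take $m=\min(g,\lceil t^{2/3}\rceil)$. We first construct a test for a fixed $(P,Q)\in C$.

As $u\downarrow0$, the ratio $G(u)/u$ increases to $E_Qf\in(1,\infty]$. So for some $\kappa\in(0,\frac12)$ we have $u\le(1-2\kappa)G(u)$ for all small $u$. Along the times when $m<g$, it follows that $mG(s\lambda)\ge sm^2/t\to\infty$ for each small fixed $s$. At the other times we use $\Gamma>0$. By diagonalization there are $\gamma>0$ and $s_t\to0$ such that

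$$a_t:=mG(s_t\lambda)\ge\gamma\quad\text{for all large }t.$$

Let $h=\min(1,s_t\lambda f)$. For large $t$,

$$mE_Ph\le ms_t\lambda\le(1-2\kappa)a_t,\qquad BE_Ph^2\le Bs_t\lambda E_Qh=s_ta_t .$$

The test fires when the sum of $h(X_i)-E_Ph$ over the last $B$ observations is at least $\kappa a_t/2$. By Chebyshev's inequality, the terms drawn from $P$ have a sum smaller than $\kappa a_t/2$ in absolute value, with probability tending to one. So without a change, the probability of firing tends to zero.

After a change, let $Y$ be the sum of $h$ over the $m$ draws from $Q$. Then $EY=a_t$ and $EY^2\le a_t+a_t^2$. The Paley–Zygmund inequality gives

$$\Pr\big(Y\ge(1-\kappa)a_t\big)\ge\kappa^2\gamma/(1+\gamma).$$

On this event $Y-mE_Ph\ge\kappa a_t$. So the probability of firing has a positive lower limit.

Now enumerate $F$, and choose events $A_1,A_2,\dots$ whose probabilities separate its members. Let $\hat P$ be the first member of $F$ whose probabilities of $A_1,\dots,A_t$ are all within $t^{-1/4}$ of the sample frequencies. Use a fixed default if there is none. Since $m/t=O(t^{-1/3})$, Hoeffding's inequality gives $\Pr(\hat P=P)\to1$, with or without the change.

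Use the seed to draw $\hat Q\in F$, giving every member positive probability. Output $\hat Q$ if $(\hat P,\hat Q)\in C$ and its test fires. Otherwise output $\hat P$. This estimator has resolution $b$ and is $g$-diligent. It is consistent by dominated convergence over $\hat Q$. ∎

For a $D$-separable framework we use a similar scheme. Start with a consistent estimator $M_0$ of resolution $b$ and a choice of $m(t)\le g(t)$. An *alarm* is a test, symmetric in the last $b$ observations, whose probability of firing

- tends to zero under every $P\in F$, and
- has a positive lower limit on $[X_P^{t-m},X_Q^m]$ for every $(P,Q)\in C$.

When the alarm fires, output an independent random member of a countable dense subset of $F$, each member having positive probability. Otherwise follow $M_0$. The resulting estimator is consistent and $g$-diligent, with resolution $b$. We need two alarms, each of which can be used along any set of times where its hypotheses hold.

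**The two-sample alarm.** Suppose that $m=o(t)$, that $m/\sqrt{bt/(t-b)}\to\infty$, and that countably many events separate the members of $F$. Put $\sigma^2=t/(B(t-B))$. Then
$$\lambda/\sigma=m\sqrt{(t-B)/(tB)}\to\infty,$$
whether $B=b$ or $B=m$.

Draw one separating event $A$ at random, each with positive probability. Fire if its frequencies in the first $t-B$ and last $B$ observations differ by more than $\sqrt{\lambda\sigma}$. Given $A$, the difference has standard deviation at most $\sigma$. Its mean is $0$ without a change and $\lambda(Q(A)-P(A))$ after one. Chebyshev's inequality shows that this is an alarm.

**The geometric alarm.** In the setting of Section 4, suppose that $k<\infty$, $m=o(t)$ and $m/t^{1-1/(2k)}\to\infty$. Then $\mu\to0$ and $\mu^k\sqrt t\to\infty$.

Write $F$ as a union of compact sets $K_1,K_2,\dots$, each contained in one part of the partition in Lemma 4(b). Let $\hat p$ be the empirical distribution. Find the first $K_i$ within $\sqrt\mu$ of $\hat p$, and let $\hat S$ be the part containing it. (This way of selecting among closed sets follows [4].) Fire if such an $i$ exists and

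$$\operatorname{dist}(\hat p,\hat S)>\big(\mu^k/\sqrt t\big)^{1/2}.$$

With or without a change from $P$, we have $\|\hat p-P\|\le\sqrt\mu$ with probability tending to one. The compact sets preceding the first one that contains $P$ are at positive distance from $P$. So, with probability tending to one, $\hat S$ is the part $S$ containing $P$.

Without a change, $\operatorname{dist}(\hat p,S)=O_p(t^{-1/2})$. After a change, $\hat p=P_\mu+O_p(t^{-1/2})$, so
$$\operatorname{dist}(\hat p,S)\ge c\mu^k-O_p(t^{-1/2}).$$
The threshold is of larger order than $t^{-1/2}$ and smaller order than $\mu^k$. Hence this is an alarm.

We can now state the two main results.

**Theorem 1.** *In any framework, if a consistent estimator with resolution $b$ is $g$-diligent, then $\Gamma(P,Q)>0$ for every $(P,Q)\in C$. In a countable framework, this condition is also sufficient for such an estimator to exist. For a change with $\chi^2(Q\Vert P)<\infty$, the condition is equivalent to $g/\sqrt b\to\infty$.*

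*Proof.* Lemmas 2 and 5 give the first two statements. If $\chi^2$ is finite, then $G(u)$ is comparable to $u$ on $(0,1]$. So $\Gamma>0$ exactly when $\min(g,g^2/b)\to\infty$, that is, when $g/\sqrt b\to\infty$. ∎

**Theorem 2.** *Let the outcome set be finite, let $F$ and $C$ be semialgebraic with $C$ nontrivial, and let $D$ induce the usual topology on $F$. Let $k\in\{1,\dots,\dim F+1,\infty\}$ be the contact order.*

*(a) If $k<\infty$ or $t-b\to\infty$, then a consistent, $g$-diligent estimator with resolution $b$ exists if and only if*

$$g(t)\Big/\min\left\{t^{1-1/(2k)},\ \sqrt{\frac{bt}{t-b}}\right\}\longrightarrow\infty .$$

*(b) If $k=\infty$, then a consistent, $g$-diligent, order-blind estimator exists if and only if $\liminf g(t)/t>0$.*

*Proof.* We first find a set $Z$ to which Lemma 3 applies with $j=k$. If $k=1$, take $Z=\{P\}$ for some $(P,Q)\in C$ with $Q\ll P$.

If $k\ge2$, take a manifold with contact $k$. Shrink it to a small neighbourhood of a point whose support is largest. Its members then share one support, and their probabilities on it are bounded below. For an outcome $x$ outside that support, (1) gives $sQ(x)=O(s^2)$, so $Q(x)=0$. In both cases Lemma 3 applies, with $\nu$ the counting measure on the common support.

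In (a) we have $g_k=o(t)$. If $g/g_k$ does not tend to infinity, then $g=O(g_k)$ and $g=o(t)$ along a subsequence. Lemma 3 rules out the estimator.

Conversely, suppose $g/g_k\to\infty$, and take $m=\min(g,\lceil\sqrt{tg_k}\rceil)$. Then $m/g_k\to\infty$ and $m=o(t)$. Let $M_0$ output a point of $F$, depending only on $\hat p$ and $t$, that is within $1/t$ of being nearest to $\hat p$. Use the two-sample alarm when the second entry of $g_k$ attains the minimum, and the geometric alarm otherwise. If $k=\infty$, only the two-sample alarm is needed for large $t$.

In (b), $g_\infty=t$, so Lemma 3 applies whenever $\liminf g/t=0$. Otherwise the definition permits $m=t$, and $M_0$ itself is $g$-diligent. ∎

## 6 Generalizing the Delay

We first show that the bound on $k$ is sharp and that every exponent in Theorem 2 occurs.

**Proposition.** *For every $d\ge1$ there is a nontrivial semialgebraic framework of dimension $d$, on $d+2$ outcomes, whose contact order for the set of all changes is $d+1$.*

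*Proof.* On $\mathbb R^d$ let
$$\psi(x)=\|x\|^{2d+2}+\sum_{i=2}^dx_ix_1^{i-1}.$$
For $w=(1,w_2,\dots,w_d)$ and $2\le i\le d$, the coefficient of $s^i$ in $\psi(sw)$ is $w_i$. By the implicit function theorem, for every $x$ in a small open ball around $0$ there is such a $w$ with

$$\psi(x+sw)=\psi(x)+s\nabla\psi(x)\cdot w+O(s^{d+1}).$$

Let $Z\subset\mathbb R^{d+1}$ be the graph of $\psi$ over this ball. Let $F$ be the union of $Z$ and a sphere enclosing it. The ray from $(x,\psi(x))$ in direction $(w,\nabla\psi(x)\cdot w)$ meets the sphere, so $Z$ has contact $d+1$.

The restriction of $\psi$ to any line has degree $2d+2$. Hence $F$ contains no segment, and Lemma 4(a) gives $k=d+1$. Finally, embed $F$ affinely in the interior of the simplex on $d+2$ outcomes. This preserves contact and makes all changes absolutely continuous. ∎

The exponents $\frac12$, $\frac34$ and $1$ already appear in a familiar model. Consider the three genotypes at a locus with allele frequency $p\in(0,1)$ and inbreeding coefficient $\theta$. The heterozygote probability is $2(1-\theta)p(1-p)$, so each $\theta<1$ gives an arc of a parabola.

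- If $\theta=0$ (Hardy–Weinberg equilibrium), no tangent meets the framework again. So $k=1$, and the critical order-blind delay is $t^{1/2}$.
- If $\theta\in\{0,\frac12\}$, every tangent to the lower arc meets the upper arc, and the framework contains no segment. So $k=2$, and the critical delay is $t^{3/4}$.
- If $\theta$ ranges over $[0,\frac12]$, the framework contains segments. So $k=\infty$, and the delay is linear.

The full model of a Bayesian network on nonconstant finite variables also has $k=\infty$, since varying one conditional probability table traces a segment.

On infinite outcome spaces, Theorem 1 also yields exponents below $\frac12$. Let $P$ be uniform on $(0,1)$, and let $Q$ have density proportional to $x^{-1/(1+a)}$, where $0<a<1$. Take $F=\{P,Q\}$ and $C=\{(P,Q)\}$. Then $G(u)$ is comparable to $u^a$ on $(0,1]$, so the exact condition is $g/b^{a/(1+a)}\to\infty$.

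The same arguments settle several uncountable frameworks on general outcome spaces. Call $g$ *attainable* if some consistent estimator with resolution $b$ is $g$-diligent.

**Theorem 3.** *Let $C$ contain all changes. Suppose that $F$ is $D$-separable, has a consistent estimator, and has its members separated by countably many events.*

*(a) If $\limsup b/t<1$ and some change has finite $\chi^2$, then $g$ is attainable if and only if $g/\sqrt b\to\infty$.*

*(b) Suppose $F$ contains a segment $\{(1-s)R+sR':0\le s\le1\}$, with $R\ne R'$, that is $D$-continuous in $s$. If $t-b\to\infty$, then $g$ is attainable if and only if $g/\sqrt{bt/(t-b)}\to\infty$. If $b=t$, attainability requires $\liminf g/t>0$.*

*(c) Suppose $F$ consists of nondegenerate Gaussians on $\mathbb R^n$, $D$ induces the usual topology on means and covariances, and some change has finite $\chi^2$. If $b=t$, then $g$ is attainable if and only if $g/\sqrt t\to\infty$.*

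*Proof.* Necessity in (a) and (c) follows from Theorem 1. For (b), apply Lemma 3 with $j=\infty$ and $\nu=(R+R')/2$, taking $Z$ to be the part of the segment with $\frac14<s<\frac34$. Its densities are at least $\frac12$, and $Q=R'$ witnesses (1).

For sufficiency in (a) and (b), let $M_0$ be a consistent estimator applied to the first $t-b$ observations. Use the two-sample alarm with $m=\min(g,\lceil\sqrt{tg_\infty}\rceil)$.

For (c), let $M_0$ choose, from a countable dense subset of $F$, the first member within $1/t$ of being nearest to the sample mean and covariance. Take $m=\min(g,\lceil t^{2/3}\rceil)$. Fire when some sample cumulant of order three or four exceeds $(\mu/\sqrt t)^{1/2}$ in absolute value.

Without a change these cumulants are $O_p(t^{-1/2})$. After a change they are within $O_p(t^{-1/2})$ of those of $P_\mu$. Choose a linear functional whose mean changes by $x$ and whose variance changes by $y$, with $(x,y)\ne(0,0)$. The derivative at $\mu=0$ of its cumulant generating function under $P_\mu$ is $e^{xz+yz^2/2}-1$. So its third and fourth cumulants have derivatives

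$$x^3+3xy\qquad\text{and}\qquad x^4+6x^2y+3y^2 .$$

These cannot both vanish. Some cumulant of $P_\mu$ is therefore of exact order $\mu$. Since $\mu\sqrt t\to\infty$, the test is an alarm. ∎

The chart collects the critical delays, under the hypotheses of Theorems 2 and 3. A delay is attainable exactly when its ratio to the entry tends to infinity. The exception is the entry $t$, which means that no sublinear delay is attainable.

| Framework | Any estimator ($b=1$) | $\limsup b/t<1$ | Order-blind ($b=t$) |
|---|---|---|---|
| Gaussian, with a finite-$\chi^2$ change | $1$ | $\sqrt b$ | $t^{1/2}$ |
| Semialgebraic on finitely many outcomes, $k<\infty$ | $1$ | $\sqrt b$ | $t^{1-1/(2k)}$ |
| Containing a segment | $1$ | $\sqrt b$ | $t$ |
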